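# Median Bias of the Sample Expected Shortfall and the Chance that Smoothing Helps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Kernel smoothing does not reduce the asymptotic variance of the sample expected shortfall. We ask a finite sample question: in what fraction of samples would some bandwidth, chosen with knowledge of the true value, improve the estimate? For Scaillet's estimator with a nonnegative kernel, this fraction is the probability that the sample expected shortfall is too high. We prove that it is below one half for independent losses in two classes. The first contains every normal scale mixture with finite mean, at every sample size and every tail probability up to 1/5. The second contains every log-concave density, provided at most a fifth of the sample is averaged. Under any Gaussian copula the fraction is at most one half if the tail is a convex transform of the normal tail. The bound can fail for other tails and under other forms of dependence. For losses with finite variance and no ties, an identity valid under any dependence shows that the excess mean square error of the kernel estimator has a positive integral over the reciprocal bandwidth.

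## 1. INTRODUCTION

Let $Y_t=-\log(X_t/X_{t-1})$, $t=1,\dots,n$, be the losses on an asset with prices $X_t$. Suppose that they share a continuous distribution function $F$ with finite mean. For $p\in(0,1)$, the value at risk (VaR) and the expected shortfall (ES) are

$$\nu_p=\inf\{y:F(y)\ge1-p\},\qquad \mu_p=\frac1p\int_0^p\nu_u\,du=\min_x\Big\{x+\frac1pE(Y_1-x)_+\Big\}. \tag{1}$$

The minimum is attained at $x=\nu_p$ (Rockafellar and Uryasev 2002).

Chen (2008) compared two nonparametric estimators of $\mu_p$: the average of the largest losses, and the kernel estimator of Scaillet (2004) with bandwidth $h$. Under geometric mixing, he found that smoothing adds a bias of order $h^2$ and changes the variance by only $o(h/n)$. The VaR, in contrast, gains a variance reduction of order $h/n$ (Chen and Tang 2005). Kozek and Jersky (2013) study such expansions for general functionals. These comparisons require $np\to\infty$ and $h\to0$. However, one year of daily data at $p=0.01$ gives $np=2.5$, and in practice the bandwidth is chosen from the data.

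This paper asks how often smoothing can help when $n$ is fixed and the bandwidth is chosen in the most favorable way for each sample. The question reduces to locating the median of the sample ES. Its mean is known to be at most $\mu_p$; see Kim and Hardy (2007) and Dentcheva and Lin (2021), who also propose corrections. Other finite sample work gives deviation bounds (Bartl and Eckstein 2024) and compares weighted averages of order statistics (Aichele et al. 2025). A downward bias in the mean does not settle the question. Section 4 gives a geometrically mixing series whose sample ES is too high with probability close to one.

The closest results on medians are the mean–median inequalities for a single distribution (van Zwet 1979), for the gamma family (Chen and Rubin 1986), and for convex functions of Gaussian vectors (Kwapień 1994). The last of these directly settles our question for convex transforms of the normal tail. Our main results cover normal scale mixtures and log-concave densities, whose tails need not be of that form. To our knowledge, finite sample median inequalities for the ES in these classes are new.

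Section 2 defines the estimators. Section 3 states the results, and Section 4 gives examples and counterexamples. The proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Write $Y_{[1]}\ge\dots\ge Y_{[n]}$ for the ordered losses and let $k=\lceil np\rceil$. The sample ES is

$$\hat\mu_p=\frac1{np}\sum_{j=1}^k\omega_jY_{[j]},\qquad \omega_1=\dots=\omega_{k-1}=1,\quad \omega_k=np-k+1. \tag{2}$$

For integer $np$ this is the mean of the $np$ largest losses. The plain mean of the $k$ or more largest losses never exceeds $\hat\mu_p$, so our statements about underestimation apply to those versions too.

Let $K$ be a symmetric probability density with finite mean, and put $G(u)=\int_u^\infty K$. The kernel VaR $\hat\nu_{p,h}$ is a solution $x$ of $\sum_tG\{(x-Y_t)/h\}=np$. The kernel ES is

$$\hat\mu_{p,h}=\frac1{np}\sum_{t=1}^n g_t(h)Y_t,\qquad g_t(h)=G\Big(\frac{\hat\nu_{p,h}-Y_t}{h}\Big). \tag{3}$$

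Each term of the defining equation is monotone in $x$, so the weights do not depend on which solution is taken.

The weights belong to $\mathcal G=\{g\in[0,1]^n:\sum g_t=np\}$, and $np\hat\mu_p$ is the maximum of $\sum g_tY_t$ over $\mathcal G$. Hence every sample satisfies

$$\hat\mu_{p,h}\le\hat\mu_p\le\nu_p+\frac1{np}\sum_{t=1}^nW_t,\qquad W_t=(Y_t-\nu_p)_+. \tag{4}$$

The right side has mean $\mu_p$. The quantity of interest is

$$\pi_n=P\big(|\hat\mu_{p,h}-\mu_p|<|\hat\mu_p-\mu_p|\ \text{for some }h>0\big).$$

No bandwidth selector, even one that knows $\mu_p$, improves the estimate with probability above $\pi_n$.

## 3. MAIN RESULTS

The first of the following conditions is assumed throughout. The other three are alternatives.

(i) $n\ge2$, and $Y_1,\dots,Y_n$ are almost surely distinct, with a common continuous distribution function $F$ of finite mean.

(ii) Beyond $\nu_p$, $F$ has a density of the form $f(\nu_p+x)=\int e^{-vx^2}M(dv)$, $x>0$, for a positive measure $M$ on $(0,\infty)$.

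(iii) Both $F$ and $1-F$ are log-concave.

(iv) $Y_t=\psi(Z_t)$, where $(Z_1,\dots,Z_n)$ is Gaussian with standard normal margins. The function $\psi$ is continuous and strictly increasing. It is convex on $[z_p,\infty)$, where $P(Z_1>z_p)=p$.

By Bernstein's theorem, (ii) says that $z\mapsto f(\nu_p+\sqrt z)$ is completely monotone. This property is preserved by mixing, and it holds for $e^{-v(\sqrt z+d)^2}$ when $d\ge0$. Thus (ii) covers every mixture of normal distributions whose component means are at most $\nu_p$. For $p<1/2$ it covers all normal scale mixtures, including the Student, Laplace, symmetric stable and contaminated normal laws. It also covers mixtures of exponential and Pareto tails.

Condition (iii) holds for every log-concave density and for some multimodal ones (Dümbgen, Kolesnyk and Wilke 2017). It allows bounded losses, and densities that increase beyond the VaR.

Condition (iv) allows any autocorrelation of the $Z_t$. Its margins include the normal, the lognormal, and all laws with a nonincreasing hazard rate.

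Lemma 1 in the Appendix shows that, for every kernel $K$ as above,

$$\pi_n=P(\hat\mu_p>\mu_p). \tag{5}$$

**Theorem 1.** *Suppose that the losses are independent, that (i) and (ii) hold, and that $p\le1/5$. Then $P(\hat\mu_p<\mu_p)>1/2$, and hence $\pi_n<1/2$.*

**Theorem 2.** *Suppose that the losses are independent, that (i) and (iii) hold, and that $\lceil np\rceil\le n/5$. Then $P(\hat\mu_p<\mu_p)>1/2$, and hence $\pi_n<1/2$.*

**Theorem 3.** *Under (i) and (iv), $\pi_n\le1/2$.*

Under Theorem 1 or 2, there is a single event of probability above one half on which the sample ES is too low and no kernel or bandwidth improves it. If $K$ is everywhere positive, the first inequality in (4) is strict. The sample ES is then closer to $\mu_p$, in the sense of Pitman (1937), than the kernel ES with any bandwidth selector.

The constant $1/2$ cannot be improved. Independent normal losses satisfy all three conditions, and for them $\pi_n\to1/2$ by asymptotic normality.

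Theorem 3 is a direct application of Kwapień's inequality. The other two need different arguments.

- For Theorem 1, we show that $\sum W_t$ has its median below its mean. The proof establishes two monotonicity properties of the characteristic function of $W_t$, both of which pass to sums. No second moment is needed.
- For Theorem 2, we bound $\hat\mu_p$ by an affine function of exponential order statistics. The mean of this bound may exceed $\mu_p$, but we show that its skewness more than makes up the difference.

The number $1/5$ comes from the proofs and is not claimed to be sharp. We do not know whether a nonincreasing density beyond the VaR would suffice in Theorem 1. The results concern the estimator (3) with $K\ge0$. They do not apply to signed kernels, or to the ES of a kernel density estimate, which lies above $\hat\mu_p$ (Dentcheva and Lin 2021).

Under general dependence $\pi_n$ can be close to one, but an exact comparison of risks remains. Let

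$$G^{-1}(v)=\inf\{u:G(u)\le v\},\qquad J(g)=\int_0^gG^{-1}(v)\,dv,\qquad \Delta_h=\hat\mu_p-\hat\mu_{p,h}.$$

**Theorem 4.** *Every sample of distinct values satisfies*

$$\int_0^\infty\Delta_h\,\frac{dh}{h^2}=c,\qquad c=\frac{nJ(p)-J(\omega_k)}{np}. \tag{6}$$

*If (i) holds and $EY_1^2<\infty$, then under any dependence*

$$\int_0^\infty\{\operatorname{Var}(\hat\mu_{p,h})-\operatorname{Var}(\hat\mu_p)\}\frac{dh}{h^2}=\int_0^\infty\operatorname{Var}(\Delta_h)\frac{dh}{h^2}\ge0, \tag{7}$$

$$\int_0^\infty\{\operatorname{MSE}(\hat\mu_{p,h})-\operatorname{MSE}(\hat\mu_p)\}\frac{dh}{h^2}=\int_0^\infty E\Delta_h^2\,\frac{dh}{h^2}+2c(\mu_p-E\hat\mu_p)>0. \tag{8}$$

The constant $c$ does not depend on the data. As a result, whatever variance or mean square error smoothing saves at some bandwidths, it loses at least as much at others, when bandwidths are weighted by $dh/h^2$.

## 4. EXAMPLES

**Exact values.** If $np=1$, then $\hat\mu_p$ is the largest loss and $\pi_n=1-F(\mu_p)^n$. For independent losses with $n=100$ and $p=0.01$, this gives the following values.

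| Distribution | $1-F(\mu_p)$ | $\pi_n$ |
|---|---|---|
| Uniform | $p/2$ | 0.394 |
| Exponential | $p/e$ | 0.308 |
| Pareto with index 3 | $8p/27$ | 0.257 |

**A shape condition is needed.** Suppose that $np\ge1$. Let $Y_t=B_t+\epsilon Z_t$, where all variables are independent, $Z_t$ is standard normal, and $B_t$ is Bernoulli with mean $\delta\in(0,1/n)$. As $\epsilon\to0$,

$$\mu_p\to\delta/p,\qquad \hat\mu_p\to\min\Big\{1,\sum B_t/(np)\Big\}.$$

Hence $\pi_n\to1-(1-\delta)^n$, which exceeds $1-e^{-1}$ for $\delta$ near $1/n$. A single normal component centered above the VaR can therefore reverse the conclusion of Theorem 1.

**Geometric mixing cannot replace independence.** Let $Y_t=\sigma_tZ_t$, with independent standard normal $Z_t$ and an independent stationary Markov chain $\sigma_t$ on $\{1,2\}$. Let $P(\sigma_t=1)=\epsilon$. At each step the chain is redrawn from its marginal law with probability $\eta>0$, and otherwise stays where it is. The series is geometrically $\alpha$-mixing, and its margin is a normal scale mixture.

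By (1), $\mu_p$ is strictly below the ES of $N(0,4)$, and it does not depend on $\eta$. With probability at least $(1-\epsilon)(1-\eta)^{n-1}$, we have $\sigma_1=\dots=\sigma_n=2$. Given this event, $\hat\mu_p$ is the sample ES of independent $N(0,4)$ variables, which is consistent for the larger value. Taking $n$ large and then $\eta$ small gives $\pi_n>1-2\epsilon$.

## APPENDIX: PROOFS

We use the following theorem of Kwapień (1994), a consequence of Ehrhard's (1983) inequality. If $Z$ is a Gaussian vector, $\chi$ is convex and $E|\chi(Z)|<\infty$, then

$$P\{\chi(Z)\le E\chi(Z)\}\ge1/2. \tag{A.1}$$

**Lemma 1.** *For a sample of $n\ge2$ distinct values, $g(h)$ is the unique maximizer over $\mathcal G$ of $\sum_t\{g_tY_t/h+J(g_t)\}$. The estimator $\hat\mu_{p,h}$ is continuous in $h$. It tends to $\hat\mu_p$ as $h\to0$, and to the sample mean $\bar Y<\hat\mu_p$ as $h\to\infty$. Consequently (5) holds.*

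*Proof.* Since $G$ is continuous, $G^{-1}$ is strictly decreasing. So $J$ is strictly concave and continuous, with $J(0)=J(1)=0$, and $g=G(u)$ maximizes $J(g)-ug$ on $[0,1]$. Taking $u=(\hat\nu_{p,h}-Y_t)/h$ and summing over $t$ proves the first claim.

By uniqueness and compactness, the maximizer is continuous in $1/h\in[0,\infty)$. At $1/h=0$ it is $(p,\dots,p)$. Comparison with the weights in (2) gives $0\le p\Delta_h\le h\max J$. This proves both limits.

If $\hat\mu_p\le\mu_p$, no bandwidth helps, by (4). If $\hat\mu_p>\mu_p$, continuity provides an $h$ with $\mu_p<\hat\mu_{p,h}<\hat\mu_p$. ∎

The next lemma concerns Dawson's integral

$$D(x)=e^{-x^2}\int_0^xe^{v^2}dv=\int_0^\infty e^{-v^2}\sin(2xv)\,dv,$$

which satisfies $D'=1-2xD$. We use two tabulated values, $\max D=0.5410\ldots$ and $D(2)=0.3013\ldots$ (Abramowitz and Stegun 1964, Chapter 7). Put

$$b(x)=\{x^2D(x)\}'=x^2+2x(1-x^2)D(x).$$

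**Lemma 2.** *For $x\ge0$,*

$$xe^{-x^2}\le D(x)\le\min(x,3/5),\qquad D'(x)\le e^{-x^2},\qquad \{xD(x)\}'\le2xe^{-x^2}.$$

*Moreover, $b(x)\ge x^2\{1+2(1-x^2)^2\}$ for $0\le x\le1$, and $b(x)\ge4/13$ for $x\ge1$.*

*Proof.* The bounds on $D$ follow from its definition and its maximum. The differential equation gives

$$(e^{x^2}D')'=-2e^{x^2}D\le0,\qquad \{e^{x^2}(xD)'\}'=2e^{x^2}D'.$$

Integrating these in turn from zero proves the two derivative bounds. The bound for $b$ on $[0,1]$ follows from $D(x)\ge x(1-x^2)$.

For $x>1$, put $z=x^2-1$. The inequality $b\ge4/13$ is equivalent to $D\le B$, where

$$B(x)=\frac2{13x}+\frac{9x}{26z}.$$

Direct differentiation gives

$$e^{-x^2}\{e^{x^2}(B-D)\}'=B'+2xB-1=\frac{(z-3)(5z+6)}{26z^2(z+1)}.$$

So $e^{x^2}(B-D)$ is smallest at $x=2$. There $B(2)=4/13>0.307>D(2)$. ∎

**Lemma 3.** *Let $W=\sqrt2\,\sigma|Z|$, where $Z$ is standard normal and $\sigma\ge0$ is independent of $Z$. Assume that $E\sigma<\infty$ and $P(\sigma>0)=p\in(0,1/5]$. Then for $s>0$,*

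$$Ee^{is(EW-W)}=R(s)^{1/2}e^{i\theta(s)},$$

*where $R$ is positive and nonincreasing, $\theta(0+)=0$, and $s\theta'(s)$ is positive and strictly increasing.*

*Proof.* Put $x=\sigma s$ and $a=2/\sqrt\pi$, and let a dot denote $s\,d/ds$. Write $Ee^{isW}=C+iS$ and $U=1-C$. Then $sEW=aEx$, and

$$\begin{aligned}S&=aED(x),&\dot S&=aE\{xD'(x)\},&\ddot S&=aE\{x-2xb(x)\},\\ U&=E(1-e^{-x^2}),&\dot U&=E(2x^2e^{-x^2}),&\ddot U&=E\{4x^2(1-x^2)e^{-x^2}\}.\end{aligned}\tag{A.2}$$

All six integrands are bounded. For the first row this follows by integrating by parts in the sine integral for $D$. Differentiation under the expectation is therefore valid. Since $C\ge4/5$, we may take

$$R=C^2+S^2,\qquad \theta=aEx-\arctan(S/C).$$

*The modulus.* Lemma 2 gives $yD'(y)\le D(y)$. Hence, for $0<y\le x$,

$$xD'(x)D(y)+D(x)\,yD'(y)\le D(y)\{xD(x)\}'\le2x^2e^{-x^2}.$$

The left side is symmetric and vanishes when $xy=0$. For all $x,y\ge0$ it is therefore at most

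$$2x^2e^{-x^2}I(y>0)+2y^2e^{-y^2}I(x>0).$$

Take $y$ to be an independent copy of $x$. Taking expectations gives $S\dot S\le a^2p\,\dot U\le0.3\,\dot U$. It follows that

$$\dot R=-2(C\dot U-S\dot S)\le0.$$

Integration from zero also gives $S^2\le0.6\,U\le CU$. Thus

$$0\le S\le C,\qquad C^2\le R\le C. \tag{A.3}$$

*The phase.* We have $\dot\theta=aEx-(C\dot S+S\dot U)/R$. A second differentiation gives

$$\ddot\theta=aE\{2xb(x)\}-\Big(\frac CR-1\Big)\ddot S-\frac{S\ddot U}R-\frac2{R^2}\big\{(C^2-S^2)\dot S\dot U+CS(\dot U^2-\dot S^2)\big\}.$$

By (A.3), $0\le C/R-1\le U/C$. Therefore

$$\ddot\theta\ge aE\{2xb(x)\}-\frac{\ddot S_+U}C-\frac{S\ddot U_++2\dot S_+\dot U}{C^2}-\frac{2S\dot U^2}{C^3}. \tag{A.4}$$

By Lemma 2, the six integrands in (A.2) are bounded above, in the same order, by

$$\begin{aligned}d_0&=\min(x,\tfrac35),&d_1&=\min(x,\tfrac12),&d_2&=\min\{x,\tfrac25\max(1,x)\},\\ u_0&=\min(x^2,1),&u_1&=\min(2x^2,\tfrac34),&u_2&=\min(4x^2,1).\end{aligned}$$

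For $d_2$, we used that $x-2xb(x)$ is at most $x-2x^3<2/5$ on $[0,1]$, and at most $5x/13$ beyond.

These six functions are nondecreasing and vanish at zero. Chebyshev's association inequality, applied conditionally on $\sigma>0$, gives

$$Ed_i\,Eu_j\le p\,E(d_iu_j).$$

Also $\dot U\le3/20$ and $C\ge4/5$, so $2\dot U/C^3\le3/5$. Substituting in (A.4) yields $\ddot\theta\ge aE\{2xb(x)-\Omega(x)\}$, where

$$\Omega=\tfrac15\big\{\tfrac54d_2u_0+\tfrac{25}{16}(d_0u_2+2d_1u_1)+\tfrac35d_0u_1\big\}.$$

We compare the two functions on three intervals, using Lemma 2.

- If $0<x\le1/\sqrt2$, then $\Omega(x)\le2.99x^3<3x^3\le2xb(x)$.
- If $1/\sqrt2\le x\le1$, then $\Omega(x)\le\Omega(1)<0.58<2x^3\le2xb(x)$.
- If $x\ge1$, then $\Omega(x)<0.1x+0.48<8x/13\le2xb(x)$.

Hence $\ddot\theta>0$. By dominated convergence $\theta(0+)=\dot\theta(0+)=0$, which completes the proof. ∎

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, and put $\Lambda_j=\sum_{i=j}^n\xi_i/i$. Let $1\le k\le n/5$, and let $T=\sum_{j=1}^kc_j\Lambda_j$ with all $c_j>0$. Then*

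$$P\Big(T\le ET-\frac1{2n}\sum_{j=1}^kc_j\Big)\ge\frac12.$$

*Proof.* Rescale so that $\sum c_j=k$, and put $r=k/n$. Then $T=\sum_{i=1}^nw_i\xi_i$, where all $w_i>0$ and $w_i=k/i$ for $i\ge k$. The largest weight $w^*$ is at least one and is attained at an index $i\le k$.

Each $\xi_i$ can be written as half the sum of two squared standard normals. Then $\sqrt T$ is a norm of a Gaussian vector, and (A.1) gives

$$P\{T\le ET-\operatorname{Var}(\sqrt T)\}\ge1/2.$$

It remains to show that $\operatorname{Var}(\sqrt T)\ge r/2$.

We bound the variance through a covariance, as in Cacoullos (1982). Integration by parts, followed by Jensen's inequality under the probability measure $\xi_i\,dP$, gives

$$\operatorname{Cov}(\xi_i,\sqrt T)=\frac{w_i}2E(\xi_iT^{-1/2})\ge\frac{w_i}{2\sqrt{E(\xi_iT)}}=\frac{w_i}{2\sqrt{ET+w_i}}.$$

By the Cauchy–Schwarz inequality,

$$\operatorname{Var}(\sqrt T)\ge\frac{\operatorname{Cov}(T,\sqrt T)^2}{\operatorname{Var}(T)}\ge\frac{\sum w_i^2}{4(\sum w_i+w^*)}.$$

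So it suffices to prove

$$\sum_{i=1}^nw_i(w_i-2r)-2rw^*\ge0. \tag{A.5}$$

The largest weight, together with the last term, contributes $w^*(w^*-4r)\ge1-4r$. Each of the other $k-1$ indices up to $k$ contributes at least $-r^2$.

An index $i>k$ contributes $\ell(i/k)$, where $\ell(v)=v^{-2}-2r/v$ is convex on $[1,1/r]$. The trapezoidal rule overestimates the integral of a convex function, so

$$\sum_{i=k+1}^n\ell(i/k)\ge k(1-r+2r\log r)-\tfrac12(1-r)^2.$$

The left side of (A.5) is therefore at least

$$k(1-r-r^2+2r\log r)+(\tfrac12-3r+\tfrac12r^2).$$

Both brackets decrease on $(0,1/5]$. At $r=1/5$ the first exceeds $0.11$ and the second equals $-0.08$. This proves (A.5). ∎

**Proof of Theorem 1.** By (ii), $W_t$ has the form required in Lemma 3. Put $V=\sum_t(EW_t-W_t)$. Its characteristic function is $R^{n/2}e^{in\theta}$. Also $P(V=0)=0$, because the only atom of $\sum W_t$ is at zero. The inversion formula of Gil-Pelaez (1951) gives

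$$P(V>0)-\frac12=\frac1\pi\int_0^\infty R(s)^{n/2}\sin\{n\theta(s)\}\frac{ds}s,$$

as an improper integral.

By Lemma 3, $v=n\theta(s)$ increases from $0$ to $\infty$. In this variable the integral is $\int_0^\infty A(v)\sin v\,dv$, where

$$A=\frac{R^{n/2}}{n\,s\theta'(s)}$$

is positive and strictly decreasing. The integral therefore equals

$$\sum_{j=0}^\infty\int_0^\pi\{A(v+2j\pi)-A(v+2j\pi+\pi)\}\sin v\,dv>0.$$

By (4), $V>0$ implies $\hat\mu_p<\mu_p$. The claim about $\pi_n$ follows from (5). ∎

**Proof of Theorem 2.** Under (iii), $F$ is strictly increasing on $\{0<F<1\}$. The function $q(\lambda)=\nu_{\exp(-\lambda)}$ is the inverse of $-\log(1-F)$, so it is concave and strictly increasing on $(0,\infty)$. Likewise, concavity of $\log F$ makes $\nu_u$ a convex function of $\log(1-u)$. By Rényi's (1953) representation we may take $Y_{[j]}=q(\Lambda_j)$, with $\Lambda_j$ as in Lemma 4.

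For $j\le k$, define $v_j$ and $\lambda_j$ by

$$\log(1-v_j)=n\int_{(j-1)/n}^{j/n}\log(1-u)\,du,\qquad \lambda_j=-\log v_j.$$

Jensen's inequality gives $q(\lambda_j)=\nu_{v_j}\le n\int_{(j-1)/n}^{j/n}\nu_u\,du$. Since $\nu_u$ decreases in $u$, its average over the last cell is at most its average over $((k-1)/n,p)$. Hence

$$\sum_{j=1}^k\omega_jq(\lambda_j)\le np\mu_p.$$

Let $c_j>0$ be $\omega_j$ times the right derivative of $q$ at $\lambda_j$. Concavity of $q$ now gives

$$np(\hat\mu_p-\mu_p)\le\sum_{j=1}^kc_j(\Lambda_j-\lambda_j). \tag{A.6}$$

We next compare $\lambda_j$ with $E\Lambda_j=H_n-H_{j-1}$, where $H_m$ is the $m$th harmonic number and $H_0=0$. By concavity of the logarithm,

$$n(1-v_j)\ge\sqrt{(n-j)(n-j+1)}\ge n-j+\frac12-\frac1{8(n-j)}.$$

Since $n-j\ge4j$, this gives $nv_j\le j-\frac12+\frac1{32j}$. With $\gamma$ denoting Euler's constant, it follows that

$$\log(nv_j)\le\log(j-\tfrac12)+\frac1{32j(j-\frac12)}\le H_{j-1}-\gamma.$$

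For $j=1$, the last step is $1/16<\log2-\gamma$. For $j\ge2$, it follows from the inequality of DeTemple (1993),

$$H_m-\gamma-\log(m+\tfrac12)>\frac1{24(m+1)^2},\qquad m\ge1.$$

Combining this with the standard bound $H_n-\gamma<\log n+1/(2n)$, we obtain

$$\lambda_j>E\Lambda_j-\frac1{2n}.$$

Thus $T=\sum c_j\Lambda_j$ satisfies $\sum c_j\lambda_j>ET-\sum c_j/(2n)$. Since $T$ has a positive density on $(0,\infty)$, Lemma 4 gives $P(T<\sum c_j\lambda_j)>1/2$. The theorem follows from (A.6) and (5). ∎

**Proof of Theorem 3.** Here $\nu_p=\psi(z_p)$, and $\{\psi(z)-\nu_p\}_+$ is convex on $\mathbb R$. The right side of (4) is therefore a convex function of a Gaussian vector, with mean $\mu_p$. Apply (A.1) and (5). ∎

**Proof of Theorem 4.** For $\beta\ge0$, let

$$L(\beta)=\max_{g\in\mathcal G}\sum_t\{\beta g_tY_t+J(g_t)\}.$$

This function is convex and continuous, with $L(0)=nJ(p)$. By Lemma 1, $np\hat\mu_{p,1/\beta}$ is a subgradient of $L$ at $\beta>0$. Hence

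$$np\int_0^\beta\Delta_{1/v}\,dv=nJ(p)-\{L(\beta)-\beta np\hat\mu_p\}.$$

Let $g^*$ be the weight vector in (2). Then

$$\sum_tJ(g_t^*)\le L(\beta)-\beta np\hat\mu_p\le\sum_tJ\{g_t(1/\beta)\}.$$

The data are distinct, so $g^*$ is the only maximizer of $\sum g_tY_t$ over $\mathcal G$. Since $\hat\mu_{p,h}\to\hat\mu_p$ as $h\to0$, we have $g(1/\beta)\to g^*$ as $\beta\to\infty$. Finally, $\sum_tJ(g_t^*)=J(\omega_k)$. Letting $\beta\to\infty$ and substituting $h=1/v$ proves (6).

For (7) and (8), write

$$\operatorname{Var}(\hat\mu_{p,h})-\operatorname{Var}(\hat\mu_p)=\operatorname{Var}(\Delta_h)-2E\{\Delta_h(\hat\mu_p-E\hat\mu_p)\},$$

$$\operatorname{MSE}(\hat\mu_{p,h})-\operatorname{MSE}(\hat\mu_p)=E\Delta_h^2-2E\{\Delta_h(\hat\mu_p-\mu_p)\}.$$

Integrate against $dh/h^2$ and apply (6). Fubini's theorem applies by (6) and the bound $0\le\Delta_h\le Y_{[1]}-Y_{[n]}$. The right side of (8) is positive because $E\hat\mu_p\le\mu_p$ by (4), and $\Delta_h>0$ for large $h$ by Lemma 1. ∎
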